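# Sharp Computational and Statistical Thresholds for the Nonparametric JKO Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JKO scheme computes the distributions of a Langevin diffusion by iterated minimization in the Wasserstein space. Wu and Wang [16] analyzed it when the potential is known up to a finite-dimensional parameter. We remove the parametric model and replace the unknown Gibbs distribution $\pi$ on $\mathbb R^d$ by the empirical measure of the observations, without any smoothing. We determine exactly when the resulting scheme, with time step $\delta$, converges to the Fokker-Planck flow. The offline scheme, which reuses $n$ observations at every step, converges if and only if $n\delta^d\to\infty$. The online scheme, which takes $m$ new observations at every step, converges if and only if $m\delta^{d/2}\to\infty$. Both criteria hold in every dimension, for independent data and for discretely observed diffusions. Well below these thresholds the offline scheme freezes, while the mean of the online scheme follows a different diffusion, whose equilibrium is proportional to $\pi^{2+2/d}$. For $d\ge3$ there are time steps at which one pass through disjoint batches recovers the flow, although the scheme that uses all the data at each step does not move.

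*MSC:* Primary 60J60, 62G20; secondary 35A15, 49Q22.

*Keywords:* JKO scheme, Wasserstein gradient flow, Langevin diffusion, empirical measure, online algorithm, sharp threshold.

## 1. Introduction

Jordan, Kinderlehrer and Otto [11] showed that the distributions of a Langevin diffusion can be computed by repeatedly minimizing a squared Wasserstein distance plus the Kullback-Leibler divergence from the Gibbs distribution. Wu and Wang [16] asked how this algorithm behaves when the model has to be learned from data, so that the time step and the sample size vary together. They assumed a parametric potential, plugged in offline and online estimators, and derived limiting distributions for the output.

In many applications no parametric form is available. Generative models based on the JKO scheme [3, 6], for example, access the target only through samples, using a dual form of the divergence. If such a step is solved exactly on a given sample, with no restriction to a class of networks, it is the JKO step for the divergence from the *empirical measure*. This step is a convex program that reweights the observations, and its only tuning parameter is the time step. We ask how many observations are needed for its iterates to follow the true flow.

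The closest result is due to Hraivoronska and Santambrogio [9]. For a known energy and a fixed regular grid of mesh $h$, they proved that the JKO scheme converges when $h/\delta\to0$, and showed that it can freeze otherwise. Analyses of inexact or sample-based steps [5, 7] add up one-step errors, so tracking the flow in this way requires errors much smaller than $\delta$. Other approaches to diffusion on point clouds change the metric [8, 12] or introduce a smoothing kernel [4].

We find a necessary and sufficient condition in both the offline and the online case. Let $h$ be the spacing of the observations used in a step. The offline condition is $h\ll\delta$, the counterpart of [9] for a random sample and an unknown energy. The online condition is only $h\ll\sqrt\delta$. Thus the online scheme converges even when the jumps forced on it by the data are far longer than the motion it is meant to compute.

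The main tool is an integration by parts in the positions of the observations. It expresses the mean motion in one step through the cost of deleting an observation, and we show that this cost is close to the weight of the observation. Integration by parts on configurations [1], add-one costs [14] and exchangeable pairs [15] are established devices; their use for the JKO scheme appears to be new.

Section 2 reviews the model and describes the observations. Section 3 defines the schemes. Sections 4 and 5 give the offline and online theory, Section 6 compares the two under a fixed sampling budget, and Section 7 concludes. The proofs are in the appendices.

## 2. Reviews on Langevin diffusions and their discrete observations

Let $X(t)$ solve
$$dX(t)=-\nabla\Psi(X(t))\,dt+\sqrt2\,dB_t \tag{2.1}$$
in $\mathbb R^d$. Any other temperature reduces to this case by rescaling $\Psi$ and time. The generator is $L=\Delta-\nabla\Psi\cdot\nabla$. If $X(0)$ has density $\rho^0$, the law $\rho(t)$ of $X(t)$ solves the Fokker-Planck equation
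$$\partial_t\rho=\operatorname{div}(\rho\nabla\Psi)+\Delta\rho,\qquad \rho(0)=\rho^0. \tag{2.2}$$
We impose two conditions throughout.

**(A1)** $\Psi\in C^\infty(\mathbb R^d)$ has bounded derivatives of orders two, three and four, and $\pi=e^{-\Psi}$ is a probability density.

**(A2)** $\pi$ satisfies a Poincaré inequality, $\operatorname{Var}_\pi f\le C\int|\nabla f|^2d\pi$.

Convexity is not required. Finite Gaussian mixtures with a common covariance are examples.

A *sample of size $N$* consists of $Y_i=X(i\eta)$, $1\le i\le N$, where $X$ is the stationary solution of (2.1) and $\eta>0$ is fixed. We allow $\eta=\infty$, meaning independent draws from $\pi$. Its empirical measure is $\hat\pi$.

We write $d_W$ for the Wasserstein distance of order two, $\mathcal D_{KL}$ for the Kullback-Leibler divergence, and $d_{BL}$ for the bounded Lipschitz distance, which metrizes weak convergence. Let $\Xi$ be the set of probability densities with finite second moment, and put $\langle\mu,f\rangle=\int f\,d\mu$.

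## 3. The JKO scheme

### 3.1. The plain scheme

For a reference probability measure $\sigma$, define
$$J_\sigma\mu=\arg\min_\nu\Big\{\frac1{2\delta}d_W^2(\nu,\mu)+\mathcal D_{KL}(\nu\|\sigma)\Big\}. \tag{3.1}$$
The plain scheme [11] iterates $J_\pi$. The schemes of [16] replace $\pi$ by the Gibbs distribution of a fitted parametric potential.

### 3.2. The nonparametric JKO scheme

We take $\sigma$ to be an empirical measure. Then (3.1) is a strictly convex problem for the weights of the observations. It involves neither $\Psi$ nor $\eta$.

In the **offline case**, $\hat\pi_n$ is the empirical measure of one sample of size $n$, and
$$\hat\rho_n^{(k)}=J_{\hat\pi_n}\hat\rho_n^{(k-1)},\qquad \hat\rho_n^{(0)}=\rho^0. \tag{3.2}$$
In the **online case**, $\hat\pi_m^{(1)},\hat\pi_m^{(2)},\dots$ come from independent samples, or batches, of size $m$, and
$$\hat\rho_m^{(k)}=J_{\hat\pi_m^{(k)}}\hat\rho_m^{(k-1)},\qquad \hat\rho_m^{(0)}=\rho^0. \tag{3.3}$$
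In both cases put $\hat\rho_\delta(t)=\hat\rho^{(\lceil t/\delta\rceil)}$. Limits are taken along sequences with $\delta\to0$ and $n\to\infty$ or $m\to\infty$. We call a scheme *consistent* if, for every $\rho^0\in\Xi$ and $T>0$,
$$\sup_{t\le T}d_{BL}\big(\hat\rho_\delta(t),\rho(t)\big)\stackrel{P}{\to}0. \tag{3.4}$$

## 4. Asymptotic theory of the nonparametric JKO scheme in the offline case

**Theorem 4.1.** *Assume (A1) and (A2). The offline scheme (3.2) is consistent if and only if*
$$n\delta^d\to\infty.$$
*If $n\delta^d\to0$, the scheme freezes: $\sup_{t\le T}d_{BL}(\hat\rho_\delta(t),\rho^0)\stackrel P\to0$ for every $\rho^0\in\Xi$ and $T>0$.*

**Remark 4.1.** In the parametric theory one may let $\delta\to0$ first, obtain a Fokker-Planck equation with an estimated potential, and then let $n\to\infty$. Here the intermediate equation does not exist, because a $d_W$-absolutely continuous curve of measures on a finite set is constant. The computational and statistical limits must be taken together.

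**Remark 4.2.** The threshold is set by the typical spacing $n^{-1/d}$. It is not affected by the largest gap in the sample, or by the slower decay of $d_W(\hat\pi_n,\pi)$ in dimensions one and two.

## 5. Asymptotic theory of the nonparametric JKO scheme in the online case

With new observations at each step, the number needed per step falls to the square root of the offline requirement.

**Theorem 5.1.** *Assume (A1) and (A2). The online scheme (3.3) is consistent if and only if*
$$m\delta^{d/2}\to\infty.$$
*If this condition fails, then every point where $\nabla\Psi\ne0$ is the center of a ball such that (3.4) fails for every $\rho^0\in\Xi$ supported in that ball and every $T>0$.*

**Remark 5.1.** Put $h=m^{-1/d}$. Each step must move mass a distance of order at least $h$ to reach the new batch, whereas the flow moves a distance of order $\delta$. When $\delta\ll h\ll\sqrt\delta$, the total length of the steps diverges, and convergence depends on cancellation.

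To describe it, let $\gamma$ be the optimal transport plan in one step, and let $D_i$ be the increase in the optimal value when mass may not be placed on $Y_i$. For independent observations we prove the exact identity
$$E\int\nabla\zeta(y)\cdot(y-x)\,d\gamma=\delta\,E\sum_iD_i\,L\zeta(Y_i),\qquad\zeta\in C_0^\infty(\mathbb R^d). \tag{5.1}$$
For diffusion data it holds asymptotically. The unknown generator enters through the law of the observations. The cost $D_i$ is always at least the weight of $Y_i$, and the total excess on compact sets vanishes above the threshold. The sign of the excess is what gives necessity.

The next theorem identifies what the scheme computes when the batches are much too small. Let $\omega_d$ be the volume of the unit ball, and let $Z$ be the diffusion with initial density $\rho^0$ and generator
$$L_*=\frac{\Gamma(1+2/d)}{2d\,(\omega_d\pi)^{2/d}}\big(\Delta-2\nabla\Psi\cdot\nabla\big). \tag{5.2}$$

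**Theorem 5.2.** *Assume (A1) and (A2). The diffusion $Z$ does not explode, and its invariant density is proportional to $\pi^{2+2/d}$. If $m(\delta\log m)^{d/2}\to0$, then for every $\rho^0\in\Xi$ and $T>0$,*
$$\sup_{t\le T}d_{BL}\Big(E\hat\rho_m^{(\lceil tm^{2/d}\rceil)},\ \operatorname{Law}Z(t)\Big)\to0.$$

**Remark 5.2.** In this regime the batch size sets the time scale, and the limiting diffusion has the wrong temperature. For a standard Gaussian target, its equilibrium has variance $d/(2d+2)$ in each coordinate. Reducing the time step without enlarging the batches therefore does not improve the approximation.

## 6. Application to a fixed sampling budget

Suppose that $n$ independent observations are available for computing the flow on $[0,T]$. The *full-sample scheme* is (3.2). The *one-pass scheme* splits the observations into $\lceil T/\delta\rceil$ disjoint batches of size $m=\lfloor n/\lceil T/\delta\rceil\rfloor$ and runs (3.3). Since $m\asymp n\delta$, Theorems 4.1 and 5.1 give the following comparison.

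**Corollary 6.1.** *Let $n\delta\to\infty$. On $[0,T]$, the full-sample scheme is consistent if and only if $n\delta^d\to\infty$, and the one-pass scheme is consistent if and only if $n\delta^{1+d/2}\to\infty$. In particular, if $d\ge3$ and*
$$n^{-2/(d+2)}\ll\delta\ll n^{-1/d},$$
*then the full-sample scheme freezes and the one-pass scheme is consistent.*

For $d=2$ the two requirements coincide. For $d=1$ the full-sample scheme needs fewer observations.

## 7. Conclusion

The JKO scheme can recover the Fokker-Planck flow from the empirical measure alone, and the sample size it needs depends sharply on whether observations are reused. The thresholds are $\delta^{-d}$ offline and $\delta^{-d/2}$ per step online.

Our results concern consistency. We have not obtained rates or limiting distributions like those of the parametric theory. At the critical scalings we prove inconsistency but do not identify the limits. The behavior of schemes that cycle through a few fixed batches also remains open.

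## Appendix A. Auxiliary results

Constants $c,C>0$ may depend on $\Psi$, $\eta$, and the compact sets and test functions under discussion, but not on $\delta$ or the sample size. We write $K^{+r}$ for the closed $r$-neighborhood of $K$, and $Y^*=\max_i|Y_i|$. The distances from $x$ to the nearest and second nearest observations are $r_1(x)$ and $r_2(x)$.

The density $\pi$ is bounded below on compact sets. It is bounded above, since (A1) gives $1\ge\pi(x)\int e^{-\nabla\Psi(x)\cdot v-C|v|^2}dv\ge c\pi(x)$.

### A.1. The sample

Let $q_t(x,y)\pi(y)$ be the transition density of (2.1), with $q_\infty=1$. The kernel $q_t$ is symmetric, and a sample has density $\prod_i\pi(y_i)\prod_{i<N}q_\eta(y_i,y_{i+1})$.

**Lemma A.1.** *(a) For Borel sets $Q$ and $f\in L^2(\pi)$,*
$$P\big(|\hat\pi(Q)-\pi(Q)|>\tfrac12\pi(Q)\big)\le2e^{-cN\pi(Q)},\qquad \operatorname{Var}\langle\hat\pi,f\rangle\le\frac{C\langle\pi,f^2\rangle}N.$$
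*Moreover, $P(Y^*>r)\le CNe^{-cr}$.*

*(b) On compact sets, $|q_t-1|\le Ce^{-ct}$ for $t\ge\eta$. The first and second derivatives of $\log q_\eta(x,y)$ are bounded by $C(1+|x|+|y|)^2$.*

*Proof.* By (A2), the sample is a stationary reversible chain with a spectral gap. This gives the variance bound. Bernstein's inequality for such chains [13, Section 3] states that, for $0\le f\le1$,
$$P(|\langle\hat\pi-\pi,f\rangle|\ge t)\le2\exp\{-cNt^2/(\operatorname{Var}_\pi f+t)\}.$$
Take $f=1_Q$. A Poincaré inequality also implies $\int e^{c|x|}d\pi<\infty$ for some $c>0$ [2, Section 4.4]. This proves (a).

The semigroup property and the spectral gap give
$$|q_t(x,y)-1|\le e^{-c(t-\eta)}\{q_\eta(x,x)q_\eta(y,y)\}^{1/2}.$$
Put $U=|\nabla\Psi|^2/4-\Delta\Psi/2$, and let $b$ be the bridge of $\sqrt2B$ from $0$ to $0$ on $[0,\eta]$. Girsanov's formula gives
$$q_\eta(x,y)=C_\eta\, e^{\frac{\Psi(x)+\Psi(y)}2-\frac{|x-y|^2}{4\eta}}\,E\exp\Big\{-\int_0^\eta U\big(x+\tfrac t\eta(y-x)+b_t\big)dt\Big\}.$$
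By (A1), $-C\le U(x)\le C(1+|x|^2)$, and $\nabla U,\nabla^2U$ grow at most linearly. Tilt the law of $b$ by the exponential inside the expectation. By Jensen's inequality, the normalized tilt has density at most $\exp\{C(1+|x|+|y|)^2\}$. Since $\sup|b|$ has Gaussian tails, its tilted second moment is at most $C(1+|x|+|y|)^2$. The first two derivatives of the logarithm of the expectation are tilted means and covariances of quantities of linear growth. This proves (b). ∎

We also use an **adaptive partition** of a cube $K$, with a prescribed smallest dyadic side $\ell_0$. Call a cube $Q$ *heavy* if $\hat\pi(Q)\ge\pi(Q)/2$. Starting from $K$, split a cube into its $2^d$ dyadic children whenever its side exceeds $\ell_0$ and all the children are heavy. Let $\mathcal P$ be the final partition, and let $\ell(y)$ be the diameter of the cell containing $y$.

If $K$ is heavy, every cell is heavy. A cell of side $r>\ell_0$ has a child that is not heavy. Hence each dyadic cube $Q$ of side $r>\ell_0$ satisfies
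$$P(Q\in\mathcal P)\le Ce^{-cNr^d}. \tag{A.1}$$

### A.2. One step of the scheme

Fix a probability measure $\mu$ with finite second moment and observations $y_1,\dots,y_N$. A *plan* is a family $\gamma=(\gamma_i)$ of nonnegative measures with sum $\mu$. Its weights are $\nu_i=\gamma_i(\mathbb R^d)$. We also regard $\gamma$ as the law of a pair $(x,y)$, with $y=y_i$ on $\gamma_i$, and write $z=y-x$.

With $c_i(x)=|x-y_i|^2/(2\delta)$, put
$$\mathcal E(\gamma)=\sum_i\int c_i\,d\gamma_i+\sum_i\nu_i\log\nu_i,\qquad G=\min\mathcal E,\qquad D_i=\min_{\gamma_i=0}\mathcal E-G.$$
Up to the constant $\log N$, this is (3.1) with $\sigma=\hat\pi$. From now on $\gamma$ is a measurably chosen optimal plan, $J=J_{\hat\pi}$, $\nu=J\mu$, and $u=d\nu/d\hat\pi$.

**Lemma A.2.** *(a) All weights are positive. For $\gamma$-almost every $(x,y)$ and every observation $y'$,*
$$u(y')\ge u(y)\exp\Big\{\frac{|x-y|^2-|x-y'|^2}{2\delta}\Big\}. \tag{A.2}$$
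*Every plan $\gamma'$ with weights $\nu'$ satisfies $\mathcal E(\gamma')\ge G+\mathcal D_{KL}(\nu'\|\nu)$.*

*(b) $J$ is a contraction in total variation. If $\mu\le M\hat\pi$, then $J\mu\le M\hat\pi$.*

*(c) $D_i\ge\nu_i$. For a set $I$ of at least two observations with diameter at most $l$,*
$$\sum_{y_i\in I}(D_i-\nu_i)\le\frac{\nu(I)}{|I|-1}+\frac1\delta\int_{y\in I}(l|z|+l^2)\,d\gamma. \tag{A.3}$$

Part (b) is a discrete form of the contraction principle of Jacobs, Kim and Tong [10].

*Proof.* (a) The weights are positive because $t\log t$ has slope $-\infty$ at zero. Moving a small part of $\gamma_i$ to $y_j$ shows that $c_i+\log\nu_i\le c_j+\log\nu_j$ holds $\gamma_i$-almost everywhere. This is (A.2). It follows that $G=\int\min_j(c_j+\log\nu_j)\,d\mu$. Now use
$$\mathcal E(\gamma')=\sum_i\int(c_i+\log\nu_i)\,d\gamma_i'+\mathcal D_{KL}(\nu'\|\nu).$$

(b) Let $\nu'=J\mu'$ and $A=\{i:\nu_i>M\nu_i'\}$. Let $B$ be the set of $x$ at which some $i\in A$ minimizes $c_i+\log\nu_i$. For such $x$ and $i$, and for $j\notin A$,
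$$c_i+\log(M\nu_i')<c_i+\log\nu_i\le c_j+\log\nu_j\le c_j+\log(M\nu_j').$$
Thus $\nu'(A)\ge\mu'(B)$, while $\nu(A)\le\mu(B)$. So the mass of $(\nu-M\nu')_+$ is at most that of $(\mu-M\mu')_+$. Take $M=1$ for the first claim. For the second take $\mu'=\hat\pi$, which is fixed by $J$.

(c) By (a), $D_i\ge-\log(1-\nu_i)\ge\nu_i$. For the upper bound, share $\gamma_i$ equally among the other points of $I$, each of which receives mass $a=\nu_i/(|I|-1)$. The transport term increases by at most $\delta^{-1}\int(l|z|+l^2)\,d\gamma_i$. By convexity and $1+\log t\le t$, the entropy term increases by at most
$$a\sum_{y_j\in I,\,j\ne i}\Big(1+\log\frac{\nu_j+a}{\nu_i}\Big)\le\frac a{\nu_i}\sum_{y_j\in I,\,j\ne i}(\nu_j+a)=\frac{\nu(I)}{|I|-1}.$$
Sum over $y_i\in I$ and subtract $\nu(I)$. ∎

Markov semigroups also contract total variation. By (b), it therefore suffices to prove each convergence statement for continuous, compactly supported initial densities.

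### A.3. Identification of the limit

**Lemma A.3.** *Let $\mathcal A$ be the generator of a nonexplosive, locally uniformly elliptic diffusion $Z$ with smooth coefficients and initial density $\rho^0$. Let $\nu_n(t)$ be random step functions with values in the probability measures. Suppose that, for every $\zeta\in C_0^\infty$ and $T>0$,*
$$\sup_{t\le T}\Big|\langle\nu_n(t)-\rho^0,\zeta\rangle-\int_0^t\langle\nu_n(r),\mathcal A\zeta\rangle\,dr\Big|\stackrel P\to0. \tag{A.4}$$
*Then $\sup_{t\le T}d_{BL}(\nu_n(t),\operatorname{Law}Z(t))\stackrel P\to0$.*

*Proof.* Any subsequence has a further subsequence along which (A.4) holds almost surely for a countable dense family of test functions. Fix such an outcome. The functions $\langle\nu_n(t),\zeta\rangle$ are then uniformly close to equi-Lipschitz functions of $t$. By the Arzelà-Ascoli theorem, $\nu_n$ is relatively compact for vague convergence, locally uniformly in $t$. Every limit $\nu(t)$ is a subprobability solution of $\partial_t\nu=\mathcal A^*\nu$ starting from $\rho^0$.

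Let $0\le f\in C_0^\infty$. On a ball containing its support, solve $\partial_tv=\mathcal Av$ with $v(0)=f$ and zero boundary values. If $\chi$ is smooth, convex and zero near $0$, then $\chi(v)$ has compact support in the ball and $(\mathcal A-\partial_t)\chi(v)\ge0$. Testing with $\chi(v(t-r))$ gives
$$\langle\nu(t),\chi(f)\rangle\ge\langle\rho^0,\chi(v(t))\rangle.$$
Let $\chi(a)\uparrow a$ for $a\ge0$, and let the ball increase to $\mathbb R^d$. We obtain $\nu(t)\ge\operatorname{Law}Z(t)$. Equality follows because the right side has mass one. The laws of $Z(t)$, $t\le T$, are tight, so uniform vague convergence implies uniform convergence in $d_{BL}$. ∎

## Appendix B. Proof in Section 4

Write $\rho^{(k)}$ for the offline iterates, $W_k=d_W(\rho^{(k)},\rho^{(k-1)})$, and $H=\mathcal D_{KL}(\rho^{(1)}\|\hat\pi)$. From the second step on, the previous iterate is a competitor. Hence
$$\sum_{k\ge2}W_k^2\le2\delta H,\qquad \sup_{k\ge1}\mathcal D_{KL}(\rho^{(k)}\|\hat\pi)\le H. \tag{B.1}$$

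**Lemma B.1.** *Let $\liminf n\delta^d>0$, and let $\rho^0=u_0\pi$ with $u_0$ bounded and continuous. Then $J\rho^0-u_0\hat\pi/\langle\hat\pi,u_0\rangle$ tends to zero in total variation, in probability.*

*Proof.* By contraction and the law of large numbers, we may assume that $u_0$ has compact support. Cover the support by grid cubes $Q$ of side $\delta^{3/4}$. By Lemma A.1, all of them are heavy with probability tending to one, and $\sum_Q|\hat\pi(Q)-\pi(Q)|=o_P(1)$.

Put $\sigma=\sum_Q\rho^0(Q)\hat\pi(\cdot\mid Q)$. Then $d_W^2(\sigma,\rho^0)\le d\delta^{3/2}$. The density $d\sigma/d\hat\pi$ is at most $2\max u_0$, and differs from $u_0$ by $o_P(1)$ in $L^1(\hat\pi)$. Thus $\mathcal D_{KL}(\sigma\|\hat\pi)\stackrel P\to\mathcal D_{KL}(\rho^0\|\pi)$. Lemma A.2(a) gives
$$\mathcal D_{KL}(\sigma\|J\rho^0)+\frac{d_W^2(J\rho^0,\rho^0)}{2\delta}+\mathcal D_{KL}(J\rho^0\|\hat\pi)\le\mathcal D_{KL}(\rho^0\|\pi)+o_P(1).$$
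In particular $J\rho^0\to\rho^0$ weakly, in probability. By joint lower semicontinuity of the divergence, the third term is at least $\mathcal D_{KL}(\rho^0\|\pi)-o_P(1)$. So the first term tends to zero, and Pinsker's inequality completes the proof. ∎

When Lemma B.1 applies, we replace $\rho^{(1)}$ by $u_0\hat\pi/\langle\hat\pi,u_0\rangle$. This changes all later iterates by $o_P(1)$ in total variation, uniformly in $k$. With probability tending to one, we then have $\rho^{(k)}\le M\hat\pi$ for all $k\ge1$ and $H\le\log M$, where $M=2\sup u_0$.

### B.1. Proof of Theorem 4.1: sufficiency

Let $n\delta^d\to\infty$, and let $u_0$ be continuous with compact support. Fix $\zeta\in C_0^\infty$ and a cube $K$ containing its support. For a step $k\ge2$, put
$$u_i=n\nu_i,\qquad p_i=\frac n\delta\int(x-Y_i)\,d\gamma_i.$$
Cauchy-Schwarz gives $n^{-1}\sum|p_i|^2\le MW_k^2/\delta^2$. Apply $e^t\ge1+t$ in (A.2) and average over $\gamma_i$ to get
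$$u_j-u_i\ge p_i\cdot(Y_j-Y_i)-\frac M{2\delta}|Y_j-Y_i|^2. \tag{B.2}$$

Choose $n^{-1/d}\ll\ell_0\ll\tau\ll\delta$ and form the adaptive partition of $K$. We may assume that $K$ is heavy. Let $\|\cdot\|$ be the norm of $L^2(K,\pi)$. By (A.1), $\|\ell\|=O_P(\ell_0)$. Refining to cubes of side $\ell_0$ and using the variance bound gives
$$\kappa_n:=\sum_{Q\in\mathcal P}|\hat\pi(Q)-\pi(Q)|=O_P\big((n\ell_0^d)^{-1/2}\big)=o_P(1).$$

Let $\bar u(a)$, $\bar p(a)$ and $\bar g(a)$ be the averages of $u_i$, $p_i$ and $|p_i|$ over the cell containing $a$. Since the cells are heavy, $\|\bar g\|\le CW_k/\delta$. Averaging (B.2) over the cells of $a$ and $b$ yields
$$\bar u(b)-\bar u(a)\ge\bar p(a)\cdot(b-a)-\bar g(a)\{\ell(a)+\ell(b)\}-\frac C\delta\{|b-a|^2+\ell(a)^2+\ell(b)^2\}.$$
Take $b=a\pm\tau\nabla\zeta(a)$. This is a diffeomorphism of $K$, and it sends $\pi$ to the density $\pi\{1\mp\tau L\zeta+O(\tau^2)\}$. Integrating with both signs gives
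$$\Big|\int_K(\bar p\cdot\nabla\zeta+\bar uL\zeta)\,d\pi\Big|\le C\Big(\frac{\|\bar g\|\,\|\ell\|}\tau+\frac\tau\delta+\frac{\|\ell\|^2}{\tau\delta}\Big).$$

For $Y_i\in Q\in\mathcal P$, the ratio $w_i=\pi(Q)/\hat\pi(Q)$ lies in $(0,2]$, so $n^{-1}\sum_{Y_i\in K}(w_i-1)^2\le\kappa_n$. Replacing the last integral by the corresponding sample average therefore costs at most $C(\|\ell\|+\kappa_n^{1/2})(1+W_k/\delta)$. Hence
$$\Big|\frac1n\sum_i\{p_i\cdot\nabla\zeta(Y_i)+u_iL\zeta(Y_i)\}\Big|\le\varepsilon_n\Big(1+\frac{W_k}\delta\Big),$$
where $\varepsilon_n=o_P(1)$ does not depend on $k$. As in [11], Taylor's formula now gives
$$\big|\langle\rho^{(k)}-\rho^{(k-1)},\zeta\rangle-\delta\langle\rho^{(k)},L\zeta\rangle\big|\le\varepsilon_n(\delta+W_k)+CW_k^2.$$
By (B.1) and Cauchy-Schwarz, the sum of the right side over $2\le k\le\lceil T/\delta\rceil$ is $o_P(1)$. Since $\rho^{(1)}\to\rho^0$ weakly, Lemma A.3 proves consistency.

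### B.2. Proof of Theorem 4.1: necessity and freezing

Fix $\zeta\in C_0^\infty$ and $A>0$. Let $F$ be the set of observations in $(\operatorname{supp}\zeta)^{+1}$ that have another observation within distance $A\delta$. Lemma A.1(b) gives $E\hat\pi(F)\le Cn(A\delta)^d$.

After the first step, a move of length at most $A\delta$ that changes $\zeta$ must end in $F$. A longer move satisfies $|z|\le|z|^2/(A\delta)$. By (B.1),
$$\sum_{k=2}^{\lceil T/\delta\rceil}|\langle\rho^{(k)}-\rho^{(k-1)},\zeta\rangle|\le C\Big(TA\sup_{k\ge1}\rho^{(k)}(F)+\frac HA\Big). \tag{B.3}$$
If $n\delta^d\not\to\infty$, pass to a subsequence on which $n\delta^d\to\lambda<\infty$.

*The case $\lambda>0$.* Choose $\zeta\ne0$ with $\langle\pi,\zeta\rangle=0$, and let $u_0=1+\varepsilon\zeta$ for small $\varepsilon>0$. After the replacement allowed by Lemma B.1, we have $H\le C\varepsilon^2+o_P(1)$, and $\rho^{(k)}\le4\hat\pi$ with probability tending to one. If the scheme were consistent, (B.3) with $A=\varepsilon^{2/3}$ and Fatou's lemma would give
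$$|\langle\rho(T)-\rho^0,\zeta\rangle|\le C(1+T\lambda)\varepsilon^{4/3}.$$
With $P_t$ the semigroup of (2.1), the left side equals $\varepsilon\langle\pi,\zeta^2-\zeta P_T\zeta\rangle$. By (A2) this is a positive multiple of $\varepsilon$, a contradiction for small $\varepsilon$.

*The case $\lambda=0$.* Let $\rho^0$ be bounded with compact support, and let $\sigma$ be its image under the nearest-observation map. Since $\sigma$ minimizes the transport term,
$$H\le\mathcal D_{KL}(\sigma\|\hat\pi)\le\log\Big(n\sum_i\sigma_i^2\Big).$$
Two points $a,a'$ with the same nearest observation satisfy $|a-a'|\le2\max\{r_1(a),r_1(a')\}$. Thus $\sum\sigma_i^2\le C\langle\rho^0,r_1^d\wedge1\rangle$, whose expectation is at most $C/n$ by Lemma A.1(a). It follows that $H=O_P(1)$ and
$$W_1^2\le\langle\rho^0,r_1^2\rangle+2\delta\,\mathcal D_{KL}(\sigma\|\hat\pi)=o_P(1).$$
For fixed $A$ we have $\hat\pi(F)=o_P(1)$. The entropy inequality and (B.1) give
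$$\sup_{k\ge1}\rho^{(k)}(F)\le\frac{H+\log2}{\log(1/\hat\pi(F))}=o_P(1).$$
Let $n\to\infty$ and then $A\to\infty$ in (B.3). This proves freezing, and hence inconsistency. ∎

## Appendix C. Proofs in Section 5

Put
$$h=m^{-1/d},\qquad s=\max(\sqrt\delta,h).$$
We first study one step with a deterministic input $\mu$ supported in $B(0,m)$. All bounds and all $o(\cdot)$ terms are uniform in $\mu$.

A quantity is *negligible* if it is $O(m^{-j})$ for every $j$. It is then also $o(s^4)$. Applying (A.3) to the whole batch gives the crude bounds
$$|z|\le m+Y^*,\qquad \delta\sum_iD_i\le C(m+Y^*)^2. \tag{C.1}$$
By Lemma A.1(a) and Hölder's inequality, events of negligible probability contribute negligibly to moments of these quantities.

For the scheme itself we take $\rho^0$ with compact support and condition on the earlier batches. The input is independent of the current batch. It is supported in $B(0,m)$ except with probability $Cme^{-cm}$, and this exception is absorbed in the error terms below.

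For a compact set $K$, let $\Lambda=\{(x,y):x\in K\text{ or }y\in K\}$.

### C.1. Three estimates for one step

**Lemma C.1 (displacements).** *For all $r>0$,*
$$E\gamma(\Lambda\cap\{|z|\ge r\})\le Ce^{-cr/s}+Ce^{-cm},\qquad E\int_\Lambda|z|^4d\gamma\le Cs^4.$$

*Proof.* The first bound is trivial for $r\le s$. Let $s\le r\le1$, and cover $K^{+2}$ by grid cubes $Q$ of diameter $r/2$. Call $Q$ good if it is heavy and $\hat\pi(Q^{+2r})\le2\pi(Q^{+2r})$. If $Q$ is good, $x\in Q$ and $r\le|z|<2r$, then $y\in Q^{+2r}$, and (A.2) gives
$$u(y)\le e^{-3r^2/(8\delta)}\,\nu(Q)/\hat\pi(Q).$$
These pairs therefore have mass at most $Ce^{-3r^2/(8\delta)}\nu(Q)$. The expected $\mu$-mass of the cubes that are not good is at most $Ce^{-cmr^d}$. Both $r^2/\delta$ and $mr^d$ are at least $r/s$, so
$$E\gamma(\Lambda\cap\{r\le|z|<2r\})\le Ce^{-cr/s}. \tag{C.2}$$

Next cover $K^{+1}$ by grid cubes of diameter $1/4$. Outside an event of probability $Ce^{-cm}$, all are heavy. Let $(x,y)\in\Lambda$ with $|z|\ge r\ge1$. One of these cubes lies within distance $|z|-1/4$ of $x$ at all its points. If $x\in K$, take the cube containing $x$. Otherwise take the cube containing $y-z/(2|z|)$. Then (A.2) gives $u(y)\le Ce^{-r/(8\delta)}$, so these pairs have total mass at most $Ce^{-r/(8\delta)}$.

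Sum (C.2) dyadically and use $\delta\le s$ to obtain the tail bound. Integrating the tail off the exceptional event, and using (C.1) on it, gives the moment bound. ∎

**Lemma C.2 (deletion costs).** *Let $K$ be a cube, $V\subset K$ a Borel set, and $r_0>0$ fixed. Then*
$$0\le\delta E\sum_{Y_i\in V}(D_i-\nu_i)\le Cs^2(h/s)^{1/2}\{E\nu(V^{+r_0})\}^{1/2}+o(s^2).$$
*In particular, $\delta E\sum_{Y_i\in K}D_i\le Cs^2$.*

*Proof.* Use the adaptive partition with $\ell_0\asymp\sqrt{hs}$. Choose the constant so that $\ell_0\ge\sqrt{hs}$ and every heavy cell contains at least two observations.

Consider mass arriving in a cell of side $r>\ell_0$. Either $|z|\ge rs/h$, or one of the $O((s/h)^d)$ dyadic cubes of side $r$ within distance $rs/h$ of $x$ belongs to $\mathcal P$. Since the law $\mu$ of $x$ is deterministic, Lemma C.1 and (A.1) bound the expected mass by
$$Ce^{-cr/h}+Ce^{-cm}+C(s/h)^de^{-c(r/h)^d}\le Ce^{-c'r/h}.$$
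Here we used $s/h\le(r/h)^2$ and $r/h\le Cm$. Summing over dyadic $r$ gives $E\int_{y\in K}\ell(y)^4d\gamma\le C\ell_0^4$.

Outside an event of negligible probability, all cells are heavy and have diameter at most $r_0$. Apply (A.3) to the cells that meet $V$. Since each $D_i-\nu_i$ is nonnegative,
$$\delta\sum_{Y_i\in V}(D_i-\nu_i)\le\int_{y\in K\cap V^{+r_0}}\big\{C\delta(h/\ell_0)^d+\ell(y)|z|+\ell(y)^2\big\}\,d\gamma.$$
On $\{y\in K\}$, the root mean square of the integrand, averaged over $\gamma$ and the batch, is at most $Cs^2(h/s)^{1/2}$. Cauchy-Schwarz completes the proof. ∎

**Lemma C.3 (integration by parts).** *For $\zeta\in C_0^\infty$,*
$$E\int\nabla\zeta(y)\cdot z\,d\gamma=\delta E\sum_iD_iL\zeta(Y_i)+o(s^2).$$
*For independent observations the error is zero.*

*Proof.* As a function of $(y_1,\dots,y_m)$, $G$ is a minimum of smooth functions whose gradients are locally uniformly bounded. So it is locally Lipschitz, and wherever it is differentiable,
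$$\nabla_iG=\delta^{-1}\int(y_i-x)\,d\gamma_i.$$
The constrained minimum $G+D_i$ does not depend on $y_i$, so $\nabla_iG=-\nabla_iD_i$. Put $\Phi=\sum_{j<m}\log q_\eta(y_j,y_{j+1})$ and $S_i=\nabla_i\Phi$. Integrating by parts in each $y_i$ against the density of the batch gives
$$E\int\nabla\zeta(y)\cdot z\,d\gamma=\delta E\sum_iD_i\{L\zeta(Y_i)+\nabla\zeta(Y_i)\cdot S_i\}. \tag{C.3}$$
If $\eta=\infty$, then $S_i=0$, which proves (5.1).

For finite $\eta$, we use the fact that the scheme ignores the order of the observations. Let $K$ be a cube containing $\operatorname{supp}\zeta$, and cover it by grid cubes $Q$ of side $\kappa=m^{-1/(4d)}$. Let $\bar S_Q$ be the average of $S_i$ over $Y_i\in Q$, taken to be zero if $Q$ is empty.

Differentiating $\int q_\eta(x,y)\pi(y)\,dy=1$ in $x$ shows that
$$1_Q(Y_i)\nabla_x\log q_\eta(Y_i,Y_{i+1}),\qquad i<m,$$
are martingale differences. They have bounded moments of every order by Lemma A.1. By Burkholder's inequality, their sum has $L^p$ norm at most $C_p\sqrt m$ for each $p\ge2$. Reversibility gives the same bound with $Y_{i-1}$ in place of $Y_{i+1}$. The two sums add up to $\sum_{Y_i\in Q}S_i$. There are $O(m^{1/4})$ cubes, and each heavy one contains at least $cm^{3/4}$ observations. Hence
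$$P\big(\max_Q|\bar S_Q|>m^{-1/8}\big)\ \text{ is negligible}. \tag{C.4}$$

Now condition on the unordered batch $\mathcal Y$, on the event $Y^*\le\log^2m$, whose complement has negligible probability. Each ordering has conditional probability proportional to $e^\Phi$. For $a\in\mathcal Y$, write $S^a$ for the $S_i$ with $Y_i=a$.

Let $a,a'$ lie in the same cube. Exchanging them is an involution on orderings, and it moves two coordinates of $(Y_1,\dots,Y_m)$ by $O(\kappa)$. By Lemma A.1(b), it changes $\Phi$ and each $S_i$ by $O(\kappa\log^4m)$, while $|S_i|\le C\log^4m$. Therefore
$$|E(S^a\mid\mathcal Y)-E(S^{a'}\mid\mathcal Y)|\le C\kappa\log^8m.$$
Average over $a'$ in the cube of $a$. The deletion cost of $a$ is a function of $\mathcal Y$. So, up to a negligible error, the contribution of the $S_i$ to (C.3) is at most
$$C\delta\,E\Big[\big(\kappa\log^8m+\max_Q|\bar S_Q|\big)\sum_{Y_i\in K}D_i\Big]$$
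in absolute value. This is $o(s^2)$ by (C.4), (C.1), Lemma C.2 and the bound $|S_i|\le C(1+Y^*)^2$. ∎

Let $K\supset\operatorname{supp}\zeta$, and define the Taylor remainder
$$R_\zeta(x,y)=\zeta(x)-\zeta(y)+\nabla\zeta(y)\cdot z,\qquad |R_\zeta|\le C|z|^21_\Lambda.$$
Lemma C.3 gives the expansion used in all three regimes:
$$E\langle\nu-\mu,\zeta\rangle-\delta E\langle\nu,L\zeta\rangle=\delta E\sum_i(D_i-\nu_i)L\zeta(Y_i)-E\int R_\zeta\,d\gamma+o(s^2). \tag{C.5}$$

### C.2. Proof of Theorem 5.1: sufficiency

Let $m\delta^{d/2}\to\infty$, so that eventually $s=\sqrt\delta$, and $h/s\to0$. The bound (B.1) is not available, because each iterate has infinite divergence from the next batch. The following lemma replaces it.

**Lemma C.4.** *Let $\gamma^{(k)}$ be the plan in step $k$, and put $v_k=E\int_\Lambda|z|^2d\gamma^{(k)}$. Then $\sum_{k\le\lceil T/\delta\rceil}v_k\to0$.*

*Proof.* Fix $a\in(0,1)$ and put $b=a\sqrt\delta$. Let $g(w)$ be the probability density proportional to $e^{-|w|/b}$. Write $\tilde\nu=\nu*g$, $\tilde\mu=\mu*g$ and $\tilde\pi=\hat\pi*g$. Choose $\chi\in C_0^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $K^{+2}$. Define the smoothed local entropy
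$$\mathcal S(\nu)=\int\chi\,\{(\delta+\tilde\nu)\log(\delta+\tilde\nu)-\tilde\nu\}\,dx,$$
and put $F=\log(\delta+\tilde\nu)$. Both $F$ and $\log\tilde\pi$ are $1/b$-Lipschitz, and $|F|+|\mathcal S|\le C_a\log(1/\delta)$.

Consider one step with deterministic input $\mu$. Let $E_*$ average over the batch, over $(x,y)\sim\gamma$, and over an independent $w\sim g$. Under this law, $(x,w)$ is independent of the batch. By convexity,
$$E\mathcal S(\nu)-\mathcal S(\mu)\le E_*[(\chi F)(y+w)-(\chi F)(x+w)].$$
Lemma C.1 gives $E_*|\chi(y+w)-\chi(x+w)|=O(\sqrt\delta)$. Hence
$$E\mathcal S(\nu)-\mathcal S(\mu)\le E_*\big[\chi(y+w)\{F(y+w)-F(x+w)\}\big]+o(1). \tag{C.6}$$

Define
$$B=\int e^{-|x-y'|^2/(2\delta)}g(x+w-y')\,\hat\pi(dy'),\qquad U=\frac{\delta+\tilde\nu(y+w)}{u(y)\,\tilde\pi(y+w)},\qquad \Gamma=\log\frac{\tilde\pi(y+w)}B.$$
By (A.2), $\tilde\nu(x+w)\ge u(y)e^{|z|^2/(2\delta)}B$. Thus
$$F(y+w)-F(x+w)\le\log U+\Gamma-\frac{|z|^2}{2\delta}.$$
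Combining this with $\log U\le U-1$, $U\ge0$ and the Lipschitz bound on $F$, we get
$$F(y+w)-F(x+w)+\frac{|z|^2}{2\delta}\le U-1+\min(\Gamma,\Theta),\qquad\Theta=1+\frac{|z|}b+\frac{|z|^2}{2\delta}. \tag{C.7}$$
Since $\nu=u\hat\pi$ with $u>0$, we have $E_*[\chi(y+w)U]=E\int\chi(\delta+\tilde\nu)$. Consequently,
$$E_*[\chi(y+w)(U-1)]=\delta\int\chi. \tag{C.8}$$

Let $\Omega=\{\chi(y+w)>0,\ |w|\le1\}$, and put
$$\Gamma_0(w)=-\log\int e^{-|w-w'|^2/(2\delta)}g(w')\,dw'\ge0.$$
We claim that $(\Gamma-\Gamma_0)1_\Omega\to0$ in probability. By Lemma C.1 it suffices to consider $x$ in a compact set and $|z|,|w|\le A\sqrt\delta$, for a fixed $A$.

Given such $(x,w)$, the variable $B$ has mean $\pi(x)e^{-\Gamma_0(w)}+o(1)$, which is bounded away from zero. Its variance is at most $C/(mb^d)\to0$. In the same way, $\tilde\pi(x')-\pi(x)\to0$ in probability at each $x'$ with $|x'-x|\le2A\sqrt\delta$. This convergence is uniform in $x'$, because $\log\tilde\pi$ is $1/b$-Lipschitz and the radius of the ball is a fixed multiple of $b$. The claim follows.

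Jensen's inequality gives $E_*\Gamma_0\le Ca^2$, with $C$ depending only on $d$. By Lemma C.1, $\Theta1_\Omega$ is bounded in $L^2$. Therefore
$$E_*[\chi(y+w)\min(\Gamma,\Theta)1_\Omega]\le Ca^2+o(1).$$
The event $|w|>1$ has probability $O(e^{-c/b})$. On it we use $F(y+w)-F(x+w)\le U-1+C_a\log(1/\delta)$. On $\Omega$ we use (C.7). With (C.6) and (C.8), this gives
$$E\mathcal S(\nu)-\mathcal S(\mu)+\frac1{4\delta}E\int_{y\in K^{+1}}|z|^2d\gamma\le Ca^2+o(1).$$
The rest of $\Lambda$ has $|z|\ge1$ and contributes $o(\delta)$ to $v_k$, by Lemma C.1. Summing over the steps yields
$$\sum_{k\le\lceil T/\delta\rceil}v_k\le C_a\delta\log(1/\delta)+CTa^2+o(1).$$
Let $\delta\to0$ and then $a\to0$. ∎

Now fix $\zeta\in C_0^\infty$ and a cube $K$ containing its support. Put
$$\xi_k=\langle\hat\rho_m^{(k)}-\hat\rho_m^{(k-1)},\zeta\rangle-\delta\langle\hat\rho_m^{(k)},L\zeta\rangle,$$
and let $\mathcal F_k$ be generated by the first $k$ batches. By (C.5) and Lemma C.2,
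$$E\big|E(\xi_k\mid\mathcal F_{k-1})\big|\le Cv_k+o(\delta),$$
uniformly in $k$. Since $\zeta$ is Lipschitz, $E\xi_k^2\le C(v_k+\delta^2)$. Lemma C.4 and Doob's inequality imply
$$\max_{j\le\lceil T/\delta\rceil}\Big|\sum_{k\le j}\xi_k\Big|\stackrel P\to0.$$
This is (A.4) for $L$, up to $O(\delta)$. Lemma A.3 proves consistency.

### C.3. Proof of Theorem 5.1: necessity

Pass to a subsequence on which $m\delta^{d/2}$ is bounded, so that $s\asymp h$. Fix $x_0$ with $\nabla\Psi(x_0)\ne0$, and choose $A$ with $A|\nabla\Psi(x_0)|^2>2d$. Let $\zeta\in C_0^\infty$ agree near $x_0$ with
$$|x-x_0|^2+A\nabla\Psi(x_0)\cdot(x-x_0).$$
Then $L\zeta(x_0)<0$. Put $B_j=B(x_0,jr_0)$, with $r_0$ so small that $\zeta$ has this form and $L\zeta\le0$ on $B_2$.

For one step, let $p=\mu(B_1^c)+E\nu(B_1^c)$. Since $D_i\ge\nu_i$, the observations in $B_2$ contribute nonpositively to the first term on the right of (C.5). By Lemma C.2, the others contribute at most $Ch^2\sqrt p+o(h^2)$.

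For $x,y\in B_2$ we have $R_\zeta=|z|^2\ge r_1(x)^2$. For a small constant $c_0$,
$$P(r_1(x)\le c_0h)\le m\,\pi(B(x,c_0h))\le\tfrac12.$$
Using Lemma C.1 and Cauchy-Schwarz off $B_2\times B_2$, we obtain
$$E\int R_\zeta\,d\gamma\ge c_0^2h^2(\tfrac12-p)-Ch^2\sqrt p.$$
Insert both estimates in (C.5) and average over the input. With $p_k=E\hat\rho_m^{(k-1)}(B_1^c)+E\hat\rho_m^{(k)}(B_1^c)$, Jensen's inequality gives constants $c_1,C_1>0$ such that
$$E\xi_k\le-h^2\big(c_1-C_1\sqrt{p_k}-o(1)\big). \tag{C.9}$$

Let $\rho^0$ be supported in $B(x_0,r_0/2)$, and suppose that (3.4) holds for some $T$. By continuity of the paths of (2.1), there is $t\in(0,T]$ such that eventually $C_1\sqrt{p_k}\le c_1/2$ for all $k\le\lceil t/\delta\rceil$. Since $h^2/\delta$ is bounded below, (C.9) yields
$$\limsup\sum_{k\le\lceil t/\delta\rceil}E\xi_k<0.$$
But (3.4) and (2.2) imply that this sum tends to
$$\langle\rho(t)-\rho^0,\zeta\rangle-\int_0^t\langle\rho(r),L\zeta\rangle\,dr=0.$$
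This contradiction completes the proof of Theorem 5.1. ∎

### C.4. Proof of Theorem 5.2

The operator $L_*$ is a constant multiple of $\pi^{-2-2/d}\operatorname{div}(\pi^2\nabla\,\cdot\,)$. The diffusion generated by $\Delta-2\nabla\Psi\cdot\nabla$ has Lipschitz drift and the finite invariant measure $\pi^2dx$, so it is recurrent. The process $Z$ is its time change by a positive continuous function. Hence $Z$ does not explode, and its invariant density is proportional to $\pi^{2+2/d}$.

Now let $\delta\log m=o(h^2)$, so that $s=h$. Let $y(x)$ be the observation nearest to $x$, let $V_i$ be the Voronoi cell of $Y_i$, and put
$$D_i^0=\frac12\int_{V_i}(r_2^2-r_1^2)\,d\mu.$$
Almost surely, ties have $\mu$-measure zero.

Reassigning mass $a$ among $m$ points changes the Shannon entropy of the weights by at most $a\log(em/a)$. Indeed, the entropy of a mixture with proportions $1-a$ and $a$ exceeds the averaged entropy by an amount between $0$ and $a\log(e/a)$, and each component has entropy at most $\log m$.

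To bound $D_i$ above, send the mass of $\gamma_i$ to the nearest observations other than $Y_i$. This moves mass $\nu_i$ and raises the transport term by at most $D_i^0/\delta$. To bound $D_i$ below, start from the optimal plan that avoids $Y_i$ and send all of $\mu|_{V_i}$ to $Y_i$. This moves mass $\mu(V_i)$ and lowers the transport term by at least $D_i^0/\delta$. In each case the moved masses sum to one over $i$, so
$$\sum_i|\delta D_i-D_i^0|\le2\delta\log(em^2)=o(h^2). \tag{C.10}$$

For $x$ in a compact set, consider the point process $\{(Y_i-x)/h\}$. By Lemma A.1(b), its $j$th factorial moment density converges to $\pi(x)^j$, locally uniformly, for every $j$. The method of moments shows that it converges to a Poisson process of intensity $\pi(x)$. Lemma A.1(a) bounds all moments of $r_2(x)/h$. Therefore, locally uniformly in $x$,
$$h^{-2}Er_j^2\to\frac{\Gamma(j+2/d)}{\Gamma(j)}\{\omega_d\pi(x)\}^{-2/d},\qquad j=1,2.$$
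Write $\alpha(x)$ for the limit when $j=1$. Then $h^{-2}E(r_2^2-r_1^2)\to2\alpha(x)/d$. By isotropy, $h^{-2}E(y(x)-x)(y(x)-x)^{\mathsf T}\to\alpha(x)I/d$. Also $P(r_2^2-r_1^2\le4\delta\log m)\to0$.

If $|z|^2-r_1(x)^2>4\delta\log m$, then (A.2) gives $\nu(\{y\})\le m^{-2}$. Such pairs have total mass at most $1/m$. It follows that
$$E\gamma\big(x\in K^{+1},\ y\ne y(x)\big)\to0,$$
where $K$ is a cube containing $\operatorname{supp}\zeta$. By the fourth moment bounds, we may replace $y$ by $y(x)$ in $E\int R_\zeta\,d\gamma$ at a cost $o(h^2)$. Points $x\notin K^{+1}$ contribute $o(h^2)$ before and after this replacement. This follows from Lemma C.1 and the fact that, for such $x$, $y(x)\in K$ can occur only on the exceptional event in its proof.

Lemma C.3 and (C.10) now give
$$\begin{aligned}E\langle\nu-\mu,\zeta\rangle&=\int E\Big[\tfrac12(r_2^2-r_1^2)L\zeta(y(x))-R_\zeta(x,y(x))\Big]\mu(dx)+o(h^2)\\&=h^2\int\alpha\Big(\frac{L\zeta}d-\frac{\Delta\zeta}{2d}\Big)d\mu+o(h^2)\\&=h^2\langle\mu,L_*\zeta\rangle+o(h^2).\end{aligned}$$
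Summing over $k\le\lceil t/h^2\rceil$ shows that the paths $t\mapsto E\hat\rho_m^{(\lceil t/h^2\rceil)}$ satisfy (A.4) with $\mathcal A=L_*$. Lemma A.3 completes the proof. ∎
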